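# A Complexity Dichotomy for Private Analysis of Shared Partner Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every real-valued graph statistic can be released under edge differential privacy with error proportional to its smooth sensitivity. Computing that quantity can be NP-hard, but for subgraph counts other algorithms reach comparable accuracy efficiently. We show that, unless NP ⊆ BPP, some standard statistics of network analysis admit no such alternative.

We consider the statistics $\sum_e\varphi(a_e)$, where $a_e$ is the number of triangles containing the edge $e$ and $\varphi$ is any fixed bounded, integer-valued, efficiently computable function. If $\varphi$ is monotone, we give a polynomial-time $\epsilon$-differentially private algorithm whose error is within a factor $(\log n/\epsilon)^{O(1)}$ of the error of the smooth sensitivity mechanism. If $\varphi$ is not monotone and NP ⊄ BPP, then no polynomial-time $(\epsilon,1/n)$-differentially private algorithm that takes $\epsilon$ as input comes within a factor $n^c$, for some $c=c(\varphi)>0$. For example, counting the edges that lie in at least one triangle is easy, and counting those that lie in exactly one is hard.

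Under the randomized Exponential Time Hypothesis, hardness holds already for $\epsilon\ge1/\mathrm{poly}(\log\log n)$. Under the same hypothesis and for every constant $\epsilon\le1$, releasing a requested entry of the edgewise shared partner distribution with smooth sensitivity accuracy takes time $n^{\log n/\mathrm{poly}(\log\log n)}$. Exhaustive search takes time $n^{O(\log n)}$.

## 1. INTRODUCTION

A single edge can change a graph statistic a great deal on some graphs and very little on others. Accurate private algorithms therefore adapt their noise to the input. The standard way to do so is due to Nissim, Raskhodnikova and Smith [24] ("NRS"). They release any real-valued statistic with error $O(S^*(G)/\epsilon)$, where $S^*(G)$ is its smooth sensitivity at the input graph $G$. Their method is efficient when $S^*(G)$ is easy to compute.

Karwa, Raskhodnikova, Smith and Yaroslavtsev [19] ("KRSY") proved that computing $S^*(G)$ is NP-hard even for some subgraph counts. Such a result rules out one method. An analyst needs only an accurate answer, and an algorithm may produce one without ever learning the sensitivity. This paper asks when the *accuracy* of the NRS mechanism can be reached in polynomial time, by any means.

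We say that an algorithm has *ratio* $\alpha$ if on every graph, with probability at least $2/3$, its error is at most $\alpha\cdot\max\{1,S^*(G)\}/\epsilon$ (Definition 2.3). With unlimited time, ratio 12 is always achievable.

**Importance of shared partner counts.** The *shared partners* of an edge are the common neighbors of its endpoints. Let $f_{=j}(G)$ be the number of edges with exactly $j$ shared partners. The sequence $f_{=0},f_{=1},\dots$ is the *edgewise shared partner distribution*. It describes clustering in exponential random graph models [16] and is routinely used to check their fit [17]. We study all its linear combinations $f_\varphi=\sum_j\varphi(j)f_{=j}$ with bounded integer weights.

**Previous Work.** KRSY got around their own hardness result for $k$-triangles by privately bounding a second-order local sensitivity. Later methods cover general subgraph counts [5, 27] and alternating statistics [21]. Dong and Yi [6] achieve constant ratio in polynomial time for every fixed subgraph count and constant $\epsilon$. In these cases the hardness of computing $S^*$ turned out to be avoidable.

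KRSY named the shared partner distribution as being beyond their techniques, because it has many entries. We find an obstacle that is present for a single entry.

Linder et al. [20] prove lower bounds on the number of queries needed to release a function given as a black box, and Brown et al. [4] do so for monotone functions. Query bounds do not constrain an algorithm designed for one explicit statistic.

### 1.1 Our Contributions

We classify all the statistics $f_\varphi$ with bounded, integer-valued, efficiently computable weights. The criterion is whether $\varphi$ is monotone.

**Algorithms.**

▷ For monotone $\varphi$, we give an $\epsilon$-differentially private algorithm with ratio $(\log n/\epsilon)^{O(1)}$ and running time $\mathrm{poly}(n,1/\epsilon)$ (Theorem 3.3). It applies more generally to counts of items that have witnesses of constant size, such as the number of distinct answers to a fixed conjunctive query (Theorem 3.2).

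**Computational Hardness.**

▷ For every non-monotone $\varphi$ there is a $c>0$ such that ratio $n^c$ cannot be achieved in polynomial time unless NP ⊆ BPP (Theorem 4.1). This covers $f_{=j}$ for every fixed $j\ge1$. It applies to all $(\epsilon,1/n)$-differentially private algorithms, even those that only handle $\epsilon\ge n^{-\gamma}$ for an arbitrarily small $\gamma>0$. Since $c$ does not depend on $\gamma$, every ratio $(\log n/\epsilon)^{O(1)}$ is excluded. Under the randomized Exponential Time Hypothesis (ETH), the range $\epsilon\ge1/\mathrm{poly}(\log\log n)$ is already hard.

▷ For every constant $\epsilon\le1$, under randomized ETH, we nearly determine the time needed to release $f_{=j}$ when $j$ is part of the input (Theorem 4.2). Constant ratio is achievable in time $n^{O(\log n)}$, and ratio $n^c$, for some $c=c(\epsilon)>0$, requires time $n^{\log n/\mathrm{poly}(\log\log n)}$. The same holds for one fixed statistic, the number of edges that lie in an odd number of triangles.

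**Techniques.** Our reduction turns a Boolean formula into a random graph $G$ in which the value $f_\varphi(G)$ is secret-shared among some of the edges. If the formula is unsatisfiable, the shares are error-correcting and $S^*(G)$ is small. If it is satisfiable, a satisfying assignment determines a few edge changes that alter the secret and preserve the distribution of $G$ exactly. A private algorithm must then be inaccurate. We decide the formula by running the algorithm and measuring its error.

The statistic itself has to perform the error correction. The key lemma (Lemma 4.5) shows that every non-monotone $\varphi$ can do this at polynomial cost.

### 1.2 Discussion

The count $f_{=1}$ is the difference of two easy counts: edges with at least one shared partner, and edges with at least two. Each can be released with error near its own sensitivity. Their sensitivities can cancel in the difference, and the lower bound says that efficient algorithms cannot always benefit from this. Cumulative counts are thus a more tractable target than individual entries.

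Our lower bounds concern worst-case graphs, and the exponent $c$ is very small. They use the smoothing parameter $\epsilon/6$ of the pure-privacy NRS mechanism and do not cover the weaker benchmark with parameter $\epsilon/\log n$. For a fixed entry such as $f_{=1}$ they need $\epsilon$ to tend to zero slowly. Constant $\epsilon$ remains open there. Some complexity assumption is necessary, since P = NP would make $S^*$ easy to compute.

**Other Related Work.** Computational lower bounds for private algorithms are known for large query families and synthetic data [9, 26], coresets [13], and high-dimensional estimation [12]. See also [28] on private graph optimization. Ullman and Vadhan [26] also use probabilistically checkable proofs, together with digital signatures. Our lower bound concerns a single number and needs no cryptographic assumption. Blocki et al. [3] prove NP-hardness for a particular approach to node privacy.

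### 1.3 Organization of This Paper

Section 2 gives definitions. Section 3 presents the algorithm and Section 4 the lower bounds. Proofs of the supporting lemmas appear in Appendices A and B.

## 2. PRELIMINARIES

Graphs are simple and have vertex set $[n]=\{1,\dots,n\}$. The distance $d(G,G')$ is the number of vertex pairs that are edges in exactly one of the two graphs. Graphs at distance 1 are *neighbors*.

**Definition 2.1 (Differential privacy, [8, 7]).** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(G')\in I]\le e^\epsilon\Pr[\mathcal A(G)\in I]+\delta$ for all neighbors $G,G'$ and all sets $I$ of outputs. We omit $\delta$ when it is 0.*

Applying the definition along a path gives, for $d(G,G')\le r$,
$$\Pr[\mathcal A(G')\in I]\le e^{r\epsilon}\big(\Pr[\mathcal A(G)\in I]+r\delta\big).\tag{1}$$

### 2.1 Calibrating Noise to Sensitivity

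**Definition 2.2 ([24]).** *The local sensitivity $LS_f(G)$ is the maximum of $|f(G)-f(G')|$ over neighbors $G'$ of $G$. Set*
$$LS^{(t)}_f(G)=\max_{d(G,G')\le t}LS_f(G'),\qquad S^*_{f,\beta}(G)=\max_{G'}e^{-\beta d(G,G')}LS_f(G').$$

Throughout, $\epsilon\in(0,1]$, $\beta=\epsilon/6$, and $S_f(G)=\max\{1,S^*_{f,\beta}(G)\}$.

**Theorem 2.1 ([24]).** *Adding Cauchy noise of scale $6S_f(G)/\epsilon$ to $f(G)$ is $\epsilon$-differentially private.*

**Definition 2.3.** *An algorithm $\mathcal A$ has ratio $\alpha$ for $f$ if, for every graph $G$,*
$$\Pr\big[\,|\mathcal A(G)-f(G)|\le\alpha\,S_f(G)/\epsilon\,\big]\ge2/3.$$

The mechanism of Theorem 2.1 has ratio 12.

### 2.2 Graph Statistics We Consider

Let $a_{uv}$ be the number of common neighbors of $u$ and $v$. A *weight function* is a map $\varphi:\{0,1,2,\dots\}\to\{-B,\dots,B\}$, for some integer $B\ge1$, such that $\varphi(a)$ is computable in time polynomial in $a$. Define
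$$f_\varphi(G)=\sum_{uv\in E(G)}\varphi(a_{uv}).$$
We call $\varphi$ *monotone* if it is nondecreasing or nonincreasing. We write $f_{\rm odd}$ for the statistic with $\varphi(a)=a\bmod2$.

One edge changes $f_\varphi$ by at most $5Bn$. Only graphs within distance $\ln(5Bn)/\beta$ of $G$ therefore affect $S_{f_\varphi}(G)$. Exhaustive search gives ratio 12 in time $n^{O(\log n/\epsilon)}$.

### 2.3 Asymptotics

Constants may depend on $\varphi$, and logarithms are base 2. *Randomized ETH* states that no bounded-error randomized algorithm decides 3SAT instances with $m$ clauses in time $2^{o(m)}$ (see [18]). In the reductions, we ignore the negligible error of sampling rational probabilities with fair coins.

## 3. RELEASING COUNTS WITH SMALL WITNESSES

A *witness count of width $w$* is given by a list $\mathcal I$ of items. Each item $i$ has a family $\mathcal Y_i$ of *witnesses*, which are sets of at most $w$ vertex pairs. These lists depend only on $n$ and can be generated in polynomial time. The count $g(G)$ is the number of items that have a witness contained in $E(G)$.

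Our algorithm uses a linear program that bounds how large $g$ can become after $t$ edge insertions. It then selects an output as in the shifted inverse mechanism of Fang, Dong and Yi [10], a relative of the inverse sensitivity mechanism [1]. The program uses Sherali–Adams lifting [25]. Convex relaxations have served as private scores before, for example in [5, 15].

**The Linear Program.** There is a variable $y_V\ge0$ for each set $V$ of at most $w$ pairs, with $y_\emptyset=1$. There is also a variable $p_{i,Y}\ge0$ for each item $i$ and each $Y\in\mathcal Y_i$. Let $U_t(G)$ be the maximum of $\sum_{i,Y}p_{i,Y}$ subject to
$$y_{V\cup\{e\}}\le y_V\qquad(|V|<w,\ e\notin V),\tag{2}$$
$$\sum_{e\notin E(G)\cup V}y_{V\cup\{e\}}\le t\,y_V\qquad(|V|<w),\tag{3}$$
$$\sum_{Y\in\mathcal Y_i:\ Y\supseteq V}p_{i,Y}\le y_V\qquad(i\in\mathcal I,\ |V|\le w).\tag{4}$$

**Lemma 3.1.** *For all graphs $G$ and integers $t\ge0$:*

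1. $g(G)\le U_0(G)\le U_1(G)\le\dots\le|\mathcal I|$.
2. $U_t(G')\le U_{t+1}(G)$ *for every neighbor $G'$ of $G$.*
3. $U_t(G)\le g(G)+3t^w\,LS_g^{(w-1)}(G)$.

**Algorithm 1** (releasing a witness count). Input: $G$ and $\epsilon$.

1. Set $K=\lceil(2/\epsilon)\ln(10(|\mathcal I|+1))\rceil$ and compute $U_0(G),\dots,U_{2K}(G)$.
2. For an integer $r$, let $\tau(r)$ be the least $t\le2K$ with $U_t(G)\ge r$, or $2K$ if there is none.
3. Set $\ell(r)=\max\{\tau(r)-K,\ K-\tau(r+1)\}$.
4. Return $r\in\{0,\dots,|\mathcal I|\}$ with probability proportional to $e^{-\epsilon\ell(r)/2}$.

**Theorem 3.2.** *For a witness count $g$ of constant width $w$, Algorithm 1 is $\epsilon$-differentially private and runs in time $\mathrm{poly}(n,1/\epsilon)$. With probability at least $0.9$, its error is $O\big((\log n/\epsilon)^w\,LS_g^{(w-1)}(G)\big)$.*

*Proof.* By Lemma 3.1(2), each $\tau(r)$ changes by at most 1 between neighbors, and hence so does $\ell(r)$. Step 4 is the exponential mechanism [23], which gives privacy. The programs have polynomial size.

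Since $\tau(0)=0$ and $\tau(|\mathcal I|+1)=2K$, some $r$ has $\ell(r)\le0$. If $r<g(G)$ then $\tau(r+1)=0$. If $r>U_{2K}(G)$ then $\tau(r)=2K$. In both cases $\ell(r)\ge K$. The output therefore lies in $[g(G),U_{2K}(G)]$ except with probability $(|\mathcal I|+1)e^{-\epsilon K/2}\le0.1$. Lemma 3.1(3) bounds the length of this interval. ∎

**Theorem 3.3.** *For every monotone weight function $\varphi$, the statistic $f_\varphi$ has an $\epsilon$-differentially private algorithm with running time $\mathrm{poly}(n,1/\epsilon)$ and ratio $O((\log n/\epsilon)^w)$, where $w$ depends only on $\varphi$.*

*Proof.* A bounded monotone integer sequence is constant from some index $J$ on. Thus $f_\varphi(G)=\varphi(0)|E(G)|\pm g(G)$, where
$$g(G)=\sum_{j=1}^J|\varphi(j)-\varphi(j-1)|\cdot\big|\{uv\in E(G):a_{uv}\ge j\}\big|.$$
This is a witness count of width $w=2J+1$. A witness for the item $(uv,j)$ consists of $uv$ and $j$ paths of length two from $u$ to $v$, and items are repeated according to their coefficients. Moreover,
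$$LS_g^{(w-1)}(G)\le B+LS_{f_\varphi}^{(w-1)}(G)=O(S_{f_\varphi}(G)).$$
Release $g$ by Algorithm 1 and $|E(G)|$ by the Laplace mechanism [8], each with parameter $\epsilon/2$. ∎

## 4. COMPUTATIONAL HARDNESS

In the next two theorems, $C$ is an absolute constant.

**Theorem 4.1.** *For every non-monotone weight function $\varphi$ there is a $c>0$ with the following property. Suppose a polynomial-time algorithm, given $G$ and $\epsilon$, is $(\epsilon,1/n)$-differentially private and has ratio $n^c$ for $f_\varphi$, for all large $n$ and all rational $\epsilon\in[\epsilon_0(n),1]$.*

1. *If $\epsilon_0(n)=n^{-\gamma}$ for some constant $\gamma>0$, then* NP ⊆ BPP.
2. *If $\epsilon_0(n)=(\log\log n)^{-C}$, then randomized ETH is false.*

**Theorem 4.2.** *Assume randomized ETH. For every constant $\epsilon\in(0,1]$ there is a $c>0$ such that no $(\epsilon,1/n)$-differentially private algorithm with running time $n^{\log n/(\log\log n)^C}$ has ratio $n^c$ for $f_{\rm odd}$ for all large $n$. The same holds for $f_{=j}$ when $j$ is part of the input.*

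The proof passes from formulas to set systems, then to functions on the Boolean cube, and finally to graphs.

### 4.1 Odd Hitting Sets

An *instance* consists of integers $N,k$ and an explicitly listed distribution $\mathcal T$ on subsets of $[N]$. For a constant $\rho>0$, we distinguish two cases.

- **YES:** some $Z_*\subseteq[N]$ with $|Z_*|\le k$ has odd intersection with every set in the support of $\mathcal T$.
- **NO:** every $Z\subseteq[N]$ with $|Z|\le96k$ satisfies $\mathbb E_{T\sim\mathcal T}(-1)^{|Z\cap T|}\ge\rho$.

**Lemma 4.3.** *There are absolute constants $\rho>0$, $d$, $C_0$ and two reductions that map satisfiable 3CNF formulas to YES instances and unsatisfiable ones to NO instances. On formulas with $m$ clauses:*

1. *The first runs in polynomial time. It gives $m\le k\le m(\log m)^{C_0}$ and $N=O(k)$, and all sets have size at most $d$.*
2. *The second runs in time $2^{O(k)}$. It gives $m\le k^2\le4m(\log m)^{C_0}$ and $N=2^{O(k)}$.*

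The construction adapts Feige's partition systems [11]. The property we need is that the bias in the NO case is strictly positive, so that a majority vote can amplify it.

### 4.2 Sharing the Value of a Function

Fix an instance from Lemma 4.3 and an integer $b\ge1$. We encode a *secret* $\theta\in\{\pm1\}^b$ using *shares* $x_1,\dots,x_N\in\{\pm1\}^b$, following the usual link between linear codes and secret sharing [22]. Let $\mathrm{val}(\theta)=\sum_{i=1}^b2^i\theta_i$. The values of distinct secrets differ by at least 4.

**Encoding.** We use $Q=N2^b$ bits $z_{v,a}$, indexed by $v\in[N]$ and $a\in\{\pm1\}^b$. The string $\mathrm{enc}(x)$ has $z_{v,a}=1$ exactly when $a=x_v$. Changing a whole share thus flips only two bits.

For a set $U$ of indices, let $z[U]=\sum_{p\in U}z_p$. Let $\mathrm{NOR}_U(z)$ be the indicator of $z[U]=0$, and let $\mathrm{PAR}_U(z)=(-1)^{z[U]}$. Write $P^\pm_{v,i}=\{(v,a):a_i=\pm1\}$. For instances of the first and second kind, respectively, define
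$$y_{v,i}=\mathrm{NOR}_{P^-_{v,i}}-\mathrm{NOR}_{P^+_{v,i}}\qquad\text{or}\qquad y_{v,i}=\mathrm{PAR}_{P^-_{v,i}}.$$
In both cases $y_{v,i}(z)$ lies in $[-1,1]$, depends only on the bits of share $v$, and equals $x_{v,i}$ at $z=\mathrm{enc}(x)$.

**Decoding.** Let $t=O(b)$ be the least odd integer with $e^{-\rho^2t/2}\le4^{-b}$. Let $D$ be the multilinear polynomial that agrees on $\{\pm1\}^N$ with
$$D(u)=\mathbb E_{T_1,\dots,T_t\sim\mathcal T}\ \mathrm{Maj}\Big(\prod_{v\in T_1}u_v,\ \dots,\ \prod_{v\in T_t}u_v\Big),$$
where the $T_j$ are independent. Define
$$F_{x,\theta}(z)=\sum_{i=1}^b2^i\theta_i\,D\big((x_{v,i}\,y_{v,i}(z))_{v\in[N]}\big).$$

**Lemma 4.4.** *The function $F=F_{x,\theta}$ has the following properties.*

1. *$F(\mathrm{enc}(x))=\mathrm{val}(\theta)$, and $|F|\le2^{b+1}$ everywhere.*
2. *In a NO instance, $|F(z)-\mathrm{val}(\theta)|\le4\cdot2^{-b}$ whenever $z$ differs from $\mathrm{enc}(x)$ in at most $96k$ bits.*
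3. *In time polynomial in $2^b$ and the instance size, one can sample a sign $\sigma$ and a set $U$ such that $F=W_0\,\mathbb E[\sigma\,\mathrm{NOR}_U]$ (first kind) or $F=W_0\,\mathbb E[\sigma\,\mathrm{PAR}_U]$ (second kind). Here $W_0=2^{O(b)}$ is an integer independent of $x$ and $\theta$.*
4. *In a YES instance, for $\lambda\in\{\pm1\}^b$, obtain $x^\lambda$ by multiplying each share $x_v$ with $v\in Z_*$ coordinatewise by $\lambda$. Replacing $(x,\theta)$ with $(x^\lambda,\lambda\theta)$ changes neither $F$ nor the distribution of $(\sigma,U)$.*

### 4.3 From Functions to Graphs

A *gate* is a pair $(s,U)$, where $s\ge0$ is an integer and $U$ is a set of indices. It computes $\varphi(s+z[U])$. This is the contribution of an edge with $s$ permanent shared partners and one more for each bit of $U$ that is set.

**Definition 4.1.** *A random gate $(s,U)$ represents $F:\{0,1\}^Q\to\mathbb R$ with scale $W$ and error $\xi$ if $s\le W$ always and, for some constant $c_0$,*
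$$\big|W\cdot\mathbb E\,\varphi(s+z[U])-c_0-F(z)\big|\le\xi\qquad\text{for all }z.$$

We take $W$ and $1/\xi\ge2$ to be integers. A graph can contain many copies of a gate but cannot contain a negative number of them. The next lemma shows that both signs are available nevertheless. It is the only place where non-monotonicity is used.

**Lemma 4.5.** *Let $\varphi$ be a non-monotone weight function. For all $Q$ and $\xi$ there is a scale $W=(Q/\xi)^{O(1)}$ at which every function $\pm\mathrm{NOR}_U$ on $\{0,1\}^Q$ is represented with error $\xi$. The random gate can be sampled in time $\mathrm{poly}(Q/\xi)$.*

The graph that realizes a random gate must behave correctly under arbitrary edge changes, including changes to the gadgets. For a graph $G'$ with distinguished vertex pairs $e_1,\dots,e_Q$, let $z(G')$ record which of these pairs are edges.

**Lemma 4.6.** *Let $|\varphi|\le B$, and suppose a random gate represents $F$ with scale $W$ and error $\xi$. There are integers $\Lambda,n$, determined by $B,Q,W,\xi$, with*
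$$1/\xi\le\Lambda\le n\le(BQW/\xi)^{O(1)},$$
*where the exponent is absolute, such that the following holds. From independent samples of the gate, one can build in time $\mathrm{poly}(n)$ an $n$-vertex graph $H$ with distinguished non-edges $e_1,\dots,e_Q$. Let $H_z=H+\{e_p:z_p=1\}$. With probability at least $0.99$, there is a number $c_H$ such that for all $z$, all $r\ge0$, and all $G'$ with $d(G',H_z)\le r$,*
$$\big|f_\varphi(G')-c_H-\Lambda F(z(G'))\big|\le4\Lambda\xi(1+r)^2.\tag{5}$$

We call $H$ *good* if (5) holds.

### 4.4 The Reduction

We will choose $b$ and $\epsilon\le1$ so that $b\to\infty$ and
$$b/8\le\epsilon k\le b/4,\qquad k\le2^{b/2},\qquad N\le2^{O(b)}.\tag{6}$$
In particular, $Q=2^{O(b)}$, and $1/\epsilon\le2^{b/2}$ for large $b$. Set $\xi=4^{-b}$.

For Theorem 4.1 we use instances of the first kind. Sample $(\sigma,U)$ by Lemma 4.4(3). Then use Lemma 4.5 to sample a gate representing $\sigma\,\mathrm{NOR}_U$ with error $\xi/W_0$. The resulting gate represents $F_{x,\theta}$ with scale $2^{O(b)}$ and error $\xi$.

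For Theorem 4.2 we use instances of the second kind and represent $\pm\mathrm{PAR}_U$ exactly. For $f_{\rm odd}$, we have $(-1)^a=2\varphi(1+a)-1$ and $-(-1)^a=2\varphi(a)-1$. For $f_{=j}$, take $j=Q$, so that $\varphi$ is the indicator of $\{Q\}$. Then for $0\le a\le Q$,
$$\sigma(-1)^a=-1+2\sum_{0\le a'\le Q:\ (-1)^{a'}=\sigma}\varphi(Q-a'+a).$$
Any nonnegative combination of gates with total weight and shifts at most $W$ gives a representation of scale $W$: divide the weights by $W$ and assign the remaining probability to the constant gate $(0,\emptyset)$. So here too $F_{x,\theta}$ is represented with scale $2^{O(b)}$.

In each case Lemma 4.6 gives $4^b\le\Lambda\le n\le2^{C_1b}$. The constant $C_1$ depends only on $\varphi$ (in Theorem 4.1) and on the implicit constant in (6). Set $c=1/(4C_1)$, and let $\mathcal A$ be an $(\epsilon,1/n)$-differentially private algorithm with ratio $n^c$.

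**Algorithm 2** (deciding an instance using $\mathcal A$).

1. Choose $x$ and $\theta$ independently and uniformly.
2. Build $H$ from the random gate for $F_{x,\theta}$, and set $G=H_{\mathrm{enc}(x)}$.
3. Compute $f_\varphi(G)$ exactly and run $\mathcal A(G)$.
4. Answer NO if $|\mathcal A(G)-f_\varphi(G)|\le\Lambda$, and YES otherwise.

**Lemma 4.7.** *For large $b$, Algorithm 2 answers NO with probability at least $0.66$ on NO instances and at most $0.02$ on YES instances.*

*Proof.* **NO instances.** Suppose $H$ is good, and let $d(G,G')\le r$. We claim that
$$|F(z(G'))-F(z(G))|\le4\cdot2^{-b}e^{\beta r}.$$
For $r\le96k$ this follows from Lemma 4.4(2). For $r>96k$, (6) gives $\beta r\ge2b$, and the claim follows from $|F|\le2^{b+1}$.

Also, $(1+r)^2\le2e^{\beta r}/\beta^2\le72\cdot2^be^{\beta r}$. Applying (5) to $G$ and $G'$ gives
$$|f_\varphi(G')-f_\varphi(G)|\le\Lambda\big(4\cdot2^{-b}e^{\beta r}+8\xi(1+r)^2\big)\le580\,\Lambda2^{-b}e^{\beta r}.$$
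Using this for $G'$ and its neighbors, we get $LS_{f_\varphi}(G')=O(\Lambda2^{-b}e^{\beta r})$. Since $\Lambda2^{-b}\ge1$, it follows that $S_{f_\varphi}(G)=O(\Lambda2^{-b})$. With probability at least $2/3$, the error of $\mathcal A$ is therefore at most
$$n^c\,S_{f_\varphi}(G)/\epsilon=O\big(2^{b/4}\cdot\Lambda2^{-b}\cdot2^{b/2}\big)<\Lambda.$$

**YES instances.** For $\lambda\in\{\pm1\}^b$, let $G_\lambda=H_{\mathrm{enc}(x^\lambda)}$, and let $I_\lambda$ be the closed interval of radius $\Lambda$ around $f_\varphi(G_\lambda)$.

For each fixed $\lambda$, the pair $(x^\lambda,\lambda\theta)$ is uniform. By Lemma 4.4(4), it induces the same distribution of $H$ as $(x,\theta)$ does. Hence $G_\lambda$ has the same distribution as $G$. The probability of answering NO thus equals $\Pr[\mathcal A(G_\lambda)\in I_\lambda]$ for every $\lambda$, and so it equals the average of these probabilities.

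Now fix $x$, $\theta$ and a good $H$. By parts 1 and 4 of Lemma 4.4, $F(\mathrm{enc}(x^\lambda))=\mathrm{val}(\lambda\theta)$. By (5), the centers of the intervals $I_\lambda$ are at least $4\Lambda-8\Lambda\xi>2\Lambda$ apart, so the intervals are disjoint. Since $d(G,G_\lambda)\le2k$, the packing argument (as in [14]) applies. By (1) and (6),
$$2^{-b}\sum_\lambda\Pr[\mathcal A(G_\lambda)\in I_\lambda]\le e^{2k\epsilon}\Big(2^{-b}+\frac{2k}n\Big)\le3e^{b/2}2^{-b}=o(1).$$
Finally, $H$ fails to be good with probability at most $0.01$. ∎

Apart from the call to $\mathcal A$, Algorithm 2 takes time polynomial in $2^b$ and the instance size. It remains to choose the parameters. Let $C=C_0+2$.

*Proof of Theorem 4.1.* For both choices of $b$ below, put $\epsilon=b/(4k)$. Then (6) holds for large $m$ with $N\le2^b$, so $c$ depends only on $\varphi$.

For part 1, let $b=\lceil\max\{2,1/\gamma\}\log k\rceil$. Then $\epsilon\ge1/k\ge2^{-\gamma b}\ge n^{-\gamma}$ and $n=\mathrm{poly}(m)$. Lemmas 4.3 and 4.7 place 3SAT in BPP.

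For part 2, let $b=\lceil m/\log m\rceil$. Then $\epsilon\ge\frac14(\log m)^{-C_0-1}$ and $\log\log n=\Theta(\log m)$, so $\epsilon\ge(\log\log n)^{-C}$ for large $m$. The total running time is $2^{O(b)}=2^{o(m)}$. ∎

*Proof of Theorem 4.2.* Let $b=\lceil4\epsilon k\rceil$. Then (6) holds, with an implicit constant that depends on $\epsilon$. We have $(\log n)^2=O(m(\log m)^{C_0})$ and $\log\log n=\Theta(\log m)$. The call to $\mathcal A$ takes time $2^{(\log n)^2/(\log\log n)^C}=2^{o(m)}$. The rest takes time $2^{O(k)}=2^{o(m)}$. This contradicts randomized ETH. ∎

## 5. REFERENCES

[1] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In *NeurIPS*, 2020.

[2] M. Bafna, D. Minzer, N. Vyas, and Z. Yun. Quasi-linear size PCPs with small soundness from HDX. In *STOC*, 2025.

[3] J. Blocki, A. Blum, A. Datta, and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. In *ITCS*, 2013.

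[4] G. Brown, E. Linder, M. Majid, and V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

[5] S. Chen and S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. In *SIGMOD*, 2013.

[6] W. Dong and K. Yi. A nearly instance-optimal differentially private mechanism for conjunctive queries. In *PODS*, 2022.

[7] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: privacy via distributed noise generation. In *EUROCRYPT*, 2006.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[9] C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. In *STOC*, 2009.

[10] J. Fang, W. Dong, and K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

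[11] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[12] K. Georgiev and S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. In *NeurIPS*, 2022.

[13] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, and P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.

[14] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[15] S. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. In *STOC*, 2023.

[16] D. Hunter. Curved exponential family models for social networks. *Social Networks*, 29(2), 2007.

[17] D. Hunter, S. Goodreau, and M. Handcock. Goodness of fit of social network models. *J. Amer. Statist. Assoc.*, 103(481), 2008.

[18] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

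[19] V. Karwa, S. Raskhodnikova, A. Smith, and G. Yaroslavtsev. Private analysis of graph structure. *PVLDB*, 4(11), 2011.

[20] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. In *STOC*, 2025.

[21] W. Lu and G. Miklau. Exponential random graph estimation under differential privacy. In *KDD*, 2014. Revised version.

[22] J. Massey. Minimal codewords and secret sharing. In *Proc. 6th Joint Swedish–Russian Workshop on Information Theory*, 1993.

[23] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[24] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[25] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3), 1990.

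[26] J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. In *TCC*, 2011.

[27] J. Zhang, G. Cormode, C. Procopiuc, D. Srivastava, and X. Xiao. Private release of graph statistics using ladder functions. In *SIGMOD*, 2015.

[28] The hardness of private release via witness recovery. arXiv:2612.44335.

## APPENDIX

## A. MISSING PROOFS FROM SECTION 3

*Proof of Lemma 3.1.* Write $E=E(G)$.

(1) Let $y_V$ be the indicator of $V\subseteq E$. For each counted item, set $p_{i,Y}=1$ for one witness $Y\subseteq E$, and set all other $p_{i,Y}$ to 0. This solution is feasible for $t=0$ and has value $g(G)$. Increasing $t$ relaxes (3). Constraint (4) with $V=\emptyset$ gives the bound $|\mathcal I|$.

(2) Passing from $G'$ to $G$ adds at most one term to the left side of (3). By (2), that term is at most $y_V$. So every solution feasible for $(G',t)$ is feasible for $(G,t+1)$.

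(3) Fix a feasible solution. An item counted in $G$ contributes at most 1. For any other item, group its witnesses $Y$ by the nonempty set $V=Y\setminus E$. By (4), the group of $V$ contributes at most $y_V$. If the group is nonempty, the item is counted in $G+V$. The objective is therefore at most
$$g(G)+\sum_{V\cap E=\emptyset,\ 1\le|V|\le w}y_V\big(g(G+V)-g(G)\big).$$
Each difference is at most $|V|\cdot LS_g^{(w-1)}(G)$. Let $M_s$ be the sum of $y_V$ over sets $V$ of size $s$ disjoint from $E$. Summing (3) over such sets of size $s-1$ gives $sM_s\le tM_{s-1}$, so $M_s\le t^s/s!$. Finally, $\sum_{s=1}^ws\,t^s/s!\le3t^w$. ∎

## B. MISSING PROOFS FROM SECTION 4

### B.1 Proof of Lemma 4.3

A *label cover* instance is a bipartite graph with edge set $E$, left and right alphabets $\Sigma,\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint.

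**Theorem B.1 ([2]).** *For every $\eta>0$ there is a polynomial-time reduction from 3CNF formulas with $m$ clauses to label cover instances with $m(\log m)^{O(1)}$ edges and alphabets of constant size, where the constants depend on $\eta$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\eta$ fraction of the edges.*

**The first reduction.** Let $A=384$ and $\rho=3^{-3A}/2$. Choose $\ell$, and then $\eta$, so that $6(\ell^2\eta+2A/\ell)\le\rho$. Apply Theorem B.1, repeating all edges equally often if necessary so that $k=|E|\ge m$. The ground set is $E\times\Sigma$. Sample $T$ as follows.

1. Pick a right vertex $v$ with probability proportional to its degree.
2. Independently for $j=1,2,3$, pick a uniform edge $e_j$ at $v$, and then a uniform edge $e_j'$ at the left endpoint of $e_j$.
3. Pick a uniform function $h:\Gamma\to\{1,2,3\}$.
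4. Let $T$ be the symmetric difference of the three sets $T^{(j)}=\{(e'_j,a):h(\pi_{e_j}(a))=j\}$.

Each $e_j$ and each $e'_j$ is uniform in $E$. Also $|T|\le3|\Sigma|$, and the distribution can be listed in polynomial time.

Given a labeling that satisfies all edges, let $Z_*$ contain $(e,a)$ whenever $a$ labels the left endpoint of $e$. Then $|Z_*|=k$. The intersection $Z_*\cap T^{(j)}$ has one element if $h$ sends the label of $v$ to $j$, and is empty otherwise. So $|Z_*\cap T|$ is odd.

Now suppose the formula is unsatisfiable and $|Z|\le Ak$. Let $Z_e=\{a:(e,a)\in Z\}$ and $R_j=\pi_{e_j}(Z_{e'_j})$. Consider the following random labeling, chosen independently at different vertices.

- A left vertex picks a uniform incident edge $e'$ and takes a uniform element of $Z_{e'}$.
- A right vertex picks $(e,e')$ as in step 2 and takes $\pi_e(a)$ for a uniform $a\in Z_{e'}$.

An arbitrary label is used when the list is empty. This labeling satisfies a uniform edge with probability at least
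$$\ell^{-2}\Pr\big[R_1\cap R_2\ne\emptyset,\ |Z_{e_1'}|\le\ell,\ |Z_{e_2'}|\le\ell\big].$$
By soundness and Markov's inequality, $\Pr[R_1\cap R_2\ne\emptyset]\le\ell^2\eta+2A/\ell$. Thus $R_1,R_2,R_3$ are pairwise disjoint except with probability $\rho/2$.

Fix edges for which they are disjoint. Then $(-1)^{|Z\cap T|}$ is a product of independent factors, one for each label $g\in R_1\cup R_2\cup R_3$. The factor for $g\in R_j$ is either identically 1, or equals $-1$ exactly when $h(g)=j$. Its mean is therefore 1 or $1/3$. The conditional expectation is at least $3^{-\sum_j|Z_{e'_j}|}$. By Jensen's inequality,
$$\mathbb E(-1)^{|Z\cap T|}\ge\mathbb E\,3^{-\sum_j|Z_{e'_j}|}-2\cdot\frac\rho2\ge3^{-3A}-\rho=\rho.$$

**The second reduction.** Let $k'=\lceil\sqrt k\rceil$, and partition $E$ into at most $k'$ groups of at most $k'$ edges. An element of the new ground set is a group together with one label in $\Sigma$ for each of its edges. We view it as a set $X\subseteq E\times\Sigma$. There are $2^{O(k')}$ elements.

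Replace $T$ with $T'=\{X:|X\cap T|\text{ is odd}\}$. For a family $Z'$ with symmetric difference $Z$, we have $|Z'\cap T'|\equiv|Z\cap T|\pmod2$. The set $Z_*$ splits into at most $k'$ elements. If $|Z'|\le96k'$, then $|Z|\le96k'^2\le Ak$. Both cases carry over with $k'$ in place of $k$. ∎

### B.2 Proof of Lemma 4.4

The value of a multilinear polynomial at $u\in[-1,1]^N$ is its expectation at a vector of independent signs with means $u_v$. Hence $|D|\le1$ on $[-1,1]^N$. Together with $D(1,\dots,1)=1$, this proves part 1.

In a NO instance, Hoeffding's inequality gives $D(u)\ge1-2e^{-\rho^2t/2}\ge1-2\cdot4^{-b}$ for every sign vector $u$ with at most $96k$ negative entries. By averaging, the same holds for every $u\in[-1,1]^N$ with at most $96k$ entries different from 1. For $z$ as in part 2, all $b$ arguments of $D$ are of this form. Summing with weights $2^i$ proves part 2.

Majority is an odd function, so its Fourier coefficients $\widehat{\mathrm{Maj}}(I)$ vanish for even $|I|$. They lie in $[-1,1]$ and can be computed in time $2^{O(t)}$. Let $T_I$ be the symmetric difference of the sets $T_j$ with $j\in I$. Then
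$$F(z)=\sum_{i=1}^b\ \sum_{I\subseteq[t],\,|I|\text{ odd}}2^i\,\widehat{\mathrm{Maj}}(I)\ \mathbb E\Big[\Big(\theta_i\prod_{v\in T_I}x_{v,i}\Big)\prod_{v\in T_I}y_{v,i}(z)\Big].\tag{7}$$
For the second kind, $\prod_{v\in T_I}y_{v,i}$ is a single function $\mathrm{PAR}_U$. For the first kind, it is a signed sum of at most $2^{dt}$ functions $\mathrm{NOR}_U$, because $\mathrm{NOR}_U\mathrm{NOR}_{U'}=\mathrm{NOR}_{U\cup U'}$.

Sample $T_1,\dots,T_t$, and then choose $i$, $I$ and one term uniformly. This writes $F$ as $\mathbb E[\kappa\,\mathrm{NOR}_U]$ or $\mathbb E[\kappa\,\mathrm{PAR}_U]$, with $|\kappa|\le W_0:=b2^{b+t+dt}$. Choosing a sign $\sigma$ with conditional mean $\kappa/W_0$ proves part 3.

Both (7) and the sampler depend on $(x,\theta)$ only through the products $\theta_i\prod_{v\in T_I}x_{v,i}$. Passing to $(x^\lambda,\lambda\theta)$ multiplies such a product by $\lambda_i^{1+|Z_*\cap T_I|}$. Since $|I|$ and every $|Z_*\cap T_j|$ are odd, so is $|Z_*\cap T_I|$. The multiplier is 1, which proves part 4. ∎

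### B.3 Proof of Lemma 4.5

It suffices to show that, up to an additive constant, $\pm\mathrm{NOR}_U$ is within $\xi$ of a nonnegative combination of gates $(s,U')$ with $U'\subseteq U$, in which the shifts $s$ and the total weight are $(Q/\xi)^{O(1)}$.

Indeed, averaging over permutations of $U$ makes the weights depend only on $s$ and $|U'|$. There is then one approximation constraint for each value of $z[U]$. A rational linear program of polynomial size finds the total weight for each pair $(s,|U'|)$. We sample that pair and then a uniform $U'$ of the given size, using the constant gate for the leftover probability.

Write $\Delta\varphi(s)=\varphi(s+1)-\varphi(s)$. Let $R=\max\{Q,R_0\}$, where $R_0$ is a sufficiently large constant. In particular, $\varphi$ is not monotone on $\{0,\dots,R_0-1\}$. Let $r$ be the least integer with $(61/64)^{r/2}\le\xi/2$, and put $\Omega=(32e)^r=\xi^{-O(1)}$. Let $M$ be the least multiple of $R$ with
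$$16B^2R^2\,\Omega/\sqrt M\le\xi/2.\tag{8}$$

We show that $\varphi$ either has a long constant run or correlates with a rapidly oscillating exponential. This alternative is in the spirit of Szegő's theorem on power series with finitely many distinct coefficients.

**Case 1: $\varphi$ is constant on some $R$ consecutive integers in $[0,M-1]$.** Define the *cost* of a function as the least total weight of a nonnegative combination of gates on its variables, with shifts at most $M$, that equals it up to a constant. Cost is subadditive and positively homogeneous.

*Small sets.* For every $i\ge1$, the sequence $\Delta^i\varphi$ takes both signs. Otherwise, consider the least $i$ for which it does not. Non-monotonicity gives $i\ge2$. Then $\Delta^{i-1}\varphi$ is monotone and takes both signs, so its partial sums are unbounded. But they telescope to differences of the bounded sequence $\Delta^{i-2}\varphi$, a contradiction.

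By Newton's formula,
$$\varphi(s+z[U])=\sum_{V\subseteq U}\Delta^{|V|}\varphi(s)\prod_{p\in V}z_p.$$
The top coefficient can be given either sign by the choice of $s$. Induction on the degree shows that every monomial of degree at most $2B$, with either sign, has cost $O(1)$. Only finitely many shifts are needed, and they are at most $M$ when $R_0$ is large. Hence $\pm\mathrm{NOR}_U$ has cost $O(1)$ for $|U|\le2B$.

*Large sets.* Extend the constant run as far left as possible, and let it start at $J+1$. Since $\varphi$ is not monotone on $\{0,\dots,R-1\}$, we have $J\ge1$. Put
$$\mu=\varphi(J)-\varphi(J+1)\ne0,\qquad\mu'=\varphi(J-1)-\varphi(J+1).$$
Up to a constant, the gate $(J,U)$ computes $\mu\,\mathrm{NOR}_U$, so this function has cost at most 1. For $|U|=i$, the gate $(J-1,U)$ computes, up to a constant,
$$g_U=\mu'\,\mathrm{NOR}_U+\mu\,\mathbf 1[z[U]=1]=(\mu'-i\mu)\,\mathrm{NOR}_U+\mu\sum_{p\in U}\mathrm{NOR}_{U\setminus\{p\}}.$$
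Rearranging,
$$(i-\mu'/\mu)(-\mu\,\mathrm{NOR}_U)=g_U+\sum_{p\in U}\big(-\mu\,\mathrm{NOR}_{U\setminus\{p\}}\big).$$
Let $c_i$ be the cost of $-\mu\,\mathrm{NOR}_U$. Since $|\mu'/\mu|\le2B$, for $2B<i\le R$ we get $c_i\le(1+ic_{i-1})/(i-2B)$. Therefore
$$c_i+1\le\frac i{i-2B}(c_{i-1}+1),\qquad\text{and so}\qquad c_i+1\le(c_{2B}+1)\binom i{2B}=O(R^{2B}).$$
As $|\mu|\ge1$, both $\mathrm{NOR}_U$ and $-\mathrm{NOR}_U$ have polynomial cost.

**Case 2: there is no such run.**

*Finding a frequency.* Let $j=\lceil\log_4(2B^2R)\rceil$. For large $R_0$, we have $R>(2B+1)j$. A polynomial of degree less than $j$ that takes at most $2B+1$ values on $R$ points is constant. So every interval of $R$ consecutive integers in $[0,M-1]$ contains a subinterval $[s,s+j]$ with $\Delta^j\varphi(s)\ne0$. By integrality, $|\Delta^j\varphi(s)|\ge1$.

Let $\tilde\varphi$ be the $M$-periodic sequence that agrees with $\varphi$ on $[0,M-1]$. Write $\tilde\varphi(s)=\sum_\zeta c_\zeta\zeta^s$, summing over the $M$-th roots of unity. By Parseval's identity,
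$$\sum_\zeta|c_\zeta|^2|\zeta-1|^{2j}\ge\frac1R,\qquad\sum_\zeta|c_\zeta|^2\le B^2.$$
The roots with $|\zeta-1|<1/2$ contribute at most $4^{-j}B^2\le1/(2R)$ to the first sum. For the others, $|\zeta-1|^{2j}\le4^j\le8B^2R$. Hence some $\zeta$ satisfies
$$|\zeta-1|\ge\frac12,\qquad|c_\zeta|\ge\frac1{4BR\sqrt M}.$$

*Isolating it with nonnegative weights.* For a complex number $u$ with $|u|=1$, give the shift $s\in[0,M-1]$ the weight $w_s=(1+\mathrm{Re}(u\zeta^{-s}))/M$. These weights are nonnegative and sum to 1, and
$$\sum_sw_s\tilde\varphi(s+a)=c_1+\mathrm{Re}(uc_\zeta\zeta^a).$$
For $0\le a\le R$, replacing $\tilde\varphi$ with $\varphi$ changes the sum by at most $4BR/M$.

Now keep each element of $U$ in $U'$ independently with probability $q$. Then $\mathbb E\,\zeta^{z[U']}=\lambda^{z[U]}$, where $\lambda=1-q+q\zeta$. Choosing $u$ and rescaling, we obtain the following for every complex $\nu$. Up to a constant, the function $\mathrm{Re}(\nu\lambda^{z[U]})$ is approximated by a nonnegative combination of gates with
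$$\text{total weight}\le4BR\sqrt M\,|\nu|,\qquad\text{error}\le16B^2R^2|\nu|/\sqrt M.\tag{9}$$

*Extrapolating to $\lambda=0$.* The function $\mathrm{NOR}_U$ is $\lambda^{z[U]}$ at $\lambda=0$. We reach it by the classical method of interpolation with a Blaschke product. For $l=0,\dots,r-1$, let $q_l=\frac14+\frac l{4r}$ and $\lambda_l=1-q_l+q_l\zeta$. Then
$$0<|\lambda_l|^2=1-q_l(1-q_l)|1-\zeta|^2\le\frac{61}{64},\qquad|\lambda_l-\lambda_{l'}|\ge\frac{|l-l'|}{8r}.$$
The function $P(x)=\prod_l\frac{x-\lambda_l}{1-\bar\lambda_lx}$ has modulus 1 on the unit circle. For every integer $a\ge0$, the residue theorem gives
$$\frac1{2\pi\mathrm i}\oint_{|x|=1}x^{a-1}\frac{P(0)}{P(x)}\,dx=\mathbf 1[a=0]-\sum_l\nu_l\lambda_l^a,\qquad\nu_l=-\frac{P(0)}{\lambda_lP'(\lambda_l)}.$$
The left side has modulus at most $|P(0)|\le(61/64)^{r/2}\le\xi/2$. Also $|P(0)/\lambda_l|\le1$ and $|P'(\lambda_l)|\ge l!\,(r-1-l)!/(16r)^{r-1}$. Consequently,
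$$\sum_l|\nu_l|\le\frac{(32r)^{r-1}}{(r-1)!}\le(32e)^r=\Omega.$$
Apply (9) to each pair $(\pm\nu_l,\lambda_l)$ and add the results. By (8), the sum approximates $\pm\mathrm{NOR}_U$ within $\xi$, up to a constant. Its total weight is at most $4BR\sqrt M\,\Omega=(Q/\xi)^{O(1)}$. ∎

### B.4 Proof of Lemma 4.6

**Construction.** Let $M=2BQ^2W/\xi$, $h=1+W+QM$ and $L=\Lambda W$, where $\Lambda$ is chosen below. The graph $H$ has $Q+1$ pairwise nonadjacent *hubs* $o,1,\dots,Q$, and $e_p$ is the pair $op$. To *pad* an edge is to add a new vertex adjacent to exactly its two endpoints. Add $L$ independent gadgets, each built as follows.

1. Sample a gate $(s,U)$. Add a vertex $u$ adjacent to $o$ and to every hub in $U$.
2. Pad $uo$ exactly $s$ times.
3. For each $p\in U$, pad $up$ exactly $s_p$ times, where the $s_p$ are independent and uniform in $\{0,\dots,M-1\}$.
4. Add isolated vertices so that the gadget has exactly $h$ new vertices.

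Thus $n=Q+1+Lh$.

**Changes among the hubs.** Let $X$ be any graph on the hubs, and put $z=z(H+X)$. In $H+X$, every edge at a padding vertex has exactly one shared partner. The edge $uo$ has $s+z[U]$ shared partners. The edge $up$ has $s_p+d_p$, where $d_p\le Q$ is the number of $X$-neighbors of $p$ in $U\cup\{o\}$. Up to a term independent of $X$, the gadget therefore contributes
$$Y(X)=\varphi(s+z[U])+\sum_{p\in U}\big(\varphi(s_p+d_p)-\varphi(s_p)\big).$$
We have $|Y(X)|\le3BQ$. Averaged over $s_p$, each term of the sum telescopes to at most $2BQ/M$ in absolute value. So $\mathbb EY(X)$ is within $2BQ^2/M=\xi/W$ of $\mathbb E\varphi(s+z[U])$, and
$$\big|L\,\mathbb EY(X)-\Lambda c_0-\Lambda F(z)\big|\le2\Lambda\xi.$$
There are at most $2^{Q^2}$ graphs $X$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the sum of $Y(X)$ over the gadgets is within $O(BQ^2\sqrt L)$ of its mean for all $X$ simultaneously. Let $c_H$ be $\Lambda c_0$ plus the sum of the terms independent of $X$.

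**Arbitrary changes.** Let $G'$ be within distance $r$ of some $H_z$, and let $X$ be the graph that $G'$ induces on the hubs. Call a gadget *touched* if one of its $h$ vertices belongs to a pair on which $G'$ and $H+X$ differ. At most $2r$ gadgets are touched.

A vertex of an untouched gadget has the same neighbors in $G'$ and in $H+X$. They all lie in that gadget or among the hubs, and the two graphs agree on this set of vertices. So the edges at such a vertex contribute equally in both graphs.

All other edges, in either graph, lie within a set of at most $Q+1+2rh$ vertices. Hence $f_\varphi(G')$ differs from the total contribution of the gadgets in $H+X$ by at most $B(Q+1+2rh)^2$. Altogether,
$$\big|f_\varphi(G')-c_H-\Lambda F(z(G'))\big|\le2\Lambda\xi+O\big(BQ^2\sqrt{\Lambda W}\big)+B(Q+1+2h)^2(1+r)^2.$$
Take $\Lambda$ to be a sufficiently large fixed power of $BQW/\xi$. The second term is then at most $\Lambda\xi$, and the third is at most $\Lambda\xi(1+r)^2$. This proves (5). ∎

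## C. A USEFUL CONCENTRATION BOUND

**Theorem C.1 (Hoeffding).** *Let $Y_1,\dots,Y_L$ be independent random variables with values in $[-a,a]$, and let $Y$ be their sum. For every $u>0$, each of $\Pr[Y-\mathbb EY\ge u]$ and $\Pr[Y-\mathbb EY\le-u]$ is at most $\exp(-u^2/(2La^2))$.*
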